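# KPALM Clustering Without Smoothing or Mass Assumptions: Finite Termination, Linear Convergence and the Exact Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Problem Reformulation and Mathematical Tools · 3 Clustering: The Squared Euclidean Norm Case · 4 Clustering: The Euclidean Norm Case · 5 A Matching Lower Bound

## 1 Introduction

Center-based clustering represents a dataset $\mathcal A=\{a^1,\dots,a^m\}\subset\mathbb R^n$ by $k$ centers $x=(x^1,\dots,x^k)$, chosen to solve

$$\min_{x\in\mathbb R^{nk}}\Big\{F(x):=\sum_{i=1}^m\min_{1\le l\le k}d(x^l,a^i)\Big\}.\tag{1.1}$$

The choice $d(u,a)=\|u-a\|^2$ gives k-means. The choice $d(u,a)=\|u-a\|$ gives the Euclidean k-median problem, also called the multi-source Weber problem.

The thesis [1] introduces assignment weights $w$ and rewrites (1.1) as the minimization of a function $\Psi(w,x)$. It alternates a proximal step in $w$, with parameters $\alpha_i(t)>0$, and a closed-form step in $x$. For the squared norm the method is called KPALM. The Euclidean norm is first replaced by $(\|u-a\|^2+\varepsilon^2)^{1/2}$ with $\varepsilon>0$, and the method is then called $\varepsilon$-KPALM.

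The main result of [1], based on the Kurdyka–Łojasiewicz (KL) framework of [2], is that both methods converge to critical points. No rate is given, and there are three restrictions.

- The parameters $\alpha_i(t)$ must be bounded and bounded away from zero. The decreasing schedules that perform best in the experiments of [1] violate this.
- The cluster masses $\sum_iw^i_l(t)$ must be bounded away from zero, which is a hypothesis on the unknown trajectory.
- In the Euclidean case the limit is critical only for the smoothed problem.

Several later works study related schemes. Sabach, Teboulle and Voldman [3] prove convergence to a critical point for a general smoothing method, again for the smoothed problem. Van Dessel and Glineur [4] and Long and Nam [5] allow nonsmooth distances. Their alternating methods solve the center subproblems exactly, and they prove that accumulation points are critical. Felzenszwalb and Lee [6] prove stationarity for projected subgradient ascent on a convex function with large steps, a setting that essentially contains KPALM. Finite termination is classical for hard assignments [7].

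For a single center, the unsmoothed iteration is Weiszfeld's method. It can converge sublinearly [8], and Beck and Sabach [9] proved an $O(1/t)$ bound for its values. We know of no rate for its combination with proximal assignment steps.

We remove the mass assumption and the smoothing, relax the conditions on $\alpha_i(t)$, and determine the speed of convergence. The algorithms are stated in Sections 3 and 4. The center of an empty cluster is left in place. For $\varepsilon=0$, a center lying on a data point is updated by the rule of Vardi and Zhang [10].

Write $z(t)=(w(t),x(t))$ for the iterates, and set

$$\Psi^*=\lim_{t\to\infty}\Psi(z(t)),\qquad e(t)=\Psi(z(t))-\Psi^*,\qquad \overline\alpha(t)=\max_i\alpha_i(t).$$

Let $K$ be the convex hull of the data and the initial centers, and let $D>0$ be its diameter.

**Theorem 1.** *Statements (i)–(iii) hold for every dataset and every starting point.*

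*(i) (Squared norm.) If $\sum_t1/\overline\alpha(t)=\infty$, then KPALM reaches a critical point of $\Psi$ in finitely many iterations and stays there. For schedules that do not depend on $i$, this condition is also necessary for the conclusion to hold on all instances.*

*(ii) (Smoothed norm.) Let $\varepsilon>0$, $\sup_t\overline\alpha(t)<\infty$ and $\mu=\varepsilon^2/(D^2+\varepsilon^2)$. Then $e(t+1)\le(1-\mu)e(t)$ for all large $t$, the centers converge R-linearly, and every accumulation point of $z(t)$ is critical. If $\inf_{i,t}\lambda^{-t}\alpha_i(t)>0$ for some $\lambda>1-\mu$, then $z(t)$ converges R-linearly.*

*(iii) (Euclidean norm.) Let $\varepsilon=0$ and $\sup_t\overline\alpha(t)<\infty$. Then the centers converge to some $x^*$, and*

$$e(t)=O\big(t^{-2^k/(2^k-1)}\big),\qquad \|x(t)-x^*\|=O\big(t^{-1/(4(2^k-1))}\big).$$

*If also $\inf_{i,t}\alpha_i(t)>0$, then $z(t)$ converges to a critical point of the unsmoothed function $\Psi$.*

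*(iv) (Sharpness.) For every $k\ge2$ and every constant parameter $\alpha>0$, there are $2k+2$ points in $\mathbb Z^2$ and a run with $\varepsilon=0$ such that*

$$e(t)=\Theta\big(t^{-2^k/(2^k-1)}\big),\qquad \|x(t)-x^*\|=\Theta\big(t^{-1/(2^k-1)}\big).$$

The main contribution is (iii) together with (iv). They give the exact worst-case exponent for the values, and show that it depends only on the number of clusters. For the centers, the upper and lower exponents differ by a factor of four. All rates are asymptotic, with constants that depend on the run.

The proofs do not use the KL theorem, but they borrow several ideas. Lemma 2.2 identifies an exposed face, in the spirit of Burke and Moré [11]. Under the hypotheses of [1], a linear rate in (ii) is to be expected from the exponent calculus of Li and Pong [12]. The repeated square roots in Proposition 4.3 and the chain of squares in Section 5 are modeled on error bounds obtained by facial reduction [13, 14]. The new points there are a geometric count showing that $k-1$ square roots suffice, and the treatment of vanishing Weiszfeld step sizes.

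**Outline of the paper.** Section 2 recalls the reformulation and analyzes the assignment step. Section 3 proves (i), Section 4 proves (ii) and (iii), and Section 5 proves (iv).

## 2 Problem Reformulation and Mathematical Tools

### 2.1 Reformulation of the Clustering Problem

Let $\Delta$ be the unit simplex in $\mathbb R^k$ and let $G$ be the indicator function of $\Delta^m$. Put $d^i(x)=(d(x^l,a^i))_{l=1}^k$ and $r_i(x)=\min_ld(x^l,a^i)$. As in [1], define

$$H(w,x)=\sum_{i=1}^m\langle w^i,d^i(x)\rangle,\qquad \Psi(w,x)=H(w,x)+G(w).$$

Then $F(x)=\min_w\Psi(w,x)$. A point $z$ is *critical* if $0$ belongs to the limiting subdifferential $\partial\Psi(z)$.

We always prove criticality by checking that $w$ minimizes $\Psi(\cdot,x)$ and $x$ minimizes $\Psi(w,\cdot)$. This suffices even for the nonsmooth distance. Indeed, for $w'\in\Delta^m$ and $x'$ near $x$, these two properties give

$$H(w',x')-H(w,x)\ge\sum_i\langle w'^i-w^i,d^i(x')-d^i(x)\rangle\ge-C\|w'-w\|\,\|x'-x\|,$$

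so $0$ is a Fréchet subgradient. For smooth $d$ the two properties are equivalent to criticality, because $\Psi$ is convex in each block.

### 2.2 The Assignment Step

All the algorithms update the weights by

$$w^i(t+1)=P_\Delta\Big(w^i(t)-\frac{d^i(x(t))}{\alpha_i(t)}\Big),\qquad i=1,\dots,m,\tag{2.1}$$

where $P_\Delta$ is the orthogonal projection onto $\Delta$. We will see that their center updates stay in $K$ and do not increase any of the functions

$$f_l(u)=\sum_iw^i_l(t+1)\,d(u,a^i).$$

These are the only properties of the center updates used in this section. Cluster $l$ is *empty* at iteration $t$ if $w^i_l(t+1)=0$ for all $i$. Define

$$\delta(t)=\Psi(z(t))-\Psi(z(t+1)),\qquad \gamma(t)=\max\{d(x^l(t),a^i)-r_i(x(t)):\ w^i_l(t+1)>0\}.$$

**Lemma 2.1 (Sufficient decrease in the weights).** *For all $i$ and $t$,*

$$\alpha_i(t)\|w^i(t+1)-w^i(t)\|^2\le\langle w^i(t)-w^i(t+1),d^i(x(t))\rangle\le\delta(t),\qquad \gamma(t)^2\le2\overline\alpha(t)\delta(t).$$

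*Proof.* Put $h=w^i(t+1)-w^i(t)$, $d=d^i(x(t))$ and $\alpha=\alpha_i(t)$. By (2.1), $\langle d+\alpha h,v-w^i(t+1)\rangle\ge0$ for every $v\in\Delta$. Taking $v=w^i(t)$ gives the first inequality. The second holds because $\delta(t)$ is the sum of the nonnegative decreases produced by the individual weight vectors and centers.

If $w^i_l(t+1)>0$, the same optimality condition gives $d_l+\alpha h_l\le d_j+\alpha h_j$ for every $j$. Hence $d_l-d_j\le\sqrt2\,\alpha\|h\|$, which bounds $\gamma(t)$. □

Since $\Psi\ge0$, the limit $\Psi^*$ exists and $e(t)=\sum_{\tau\ge t}\delta(\tau)$. Moreover,

$$e(t)-\delta(t)\le H(w(t+1),x(t))-\Psi^*\le e(t).\tag{2.2}$$

**Lemma 2.2 (Identification property).** *Suppose that $\gamma(t)\to0$ and $x(t)\to c$ along a subsequence. Then, for all large $t$ in this subsequence,*

$$w^i_l(t+1)>0\ \Longrightarrow\ d(c^l,a^i)=r_i(c),\qquad\text{and}\qquad H(w(t+1),c)=F(c)=\Psi^*.$$

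*Proof.* If $d(c^l,a^i)>r_i(c)$, then eventually $d(x^l(t),a^i)-r_i(x(t))>\gamma(t)$, so $w^i_l(t+1)=0$. This proves the implication, and therefore $H(w(t+1),c)=F(c)$. Finally, $H(w(t+1),x(t))-H(w(t+1),c)\to0$, so $F(c)=\Psi^*$ by (2.2). □

## 3 Clustering: The Squared Euclidean Norm Case

In this section $d(u,a)=\|u-a\|^2$.

> **KPALM**
>
> (1) Initialization: $z(0)\in\Delta^m\times\mathbb R^{nk}$.
>
> (2) General step: compute $w(t+1)$ by (2.1). If cluster $l$ is empty, set $x^l(t+1)=x^l(t)$. Otherwise set
> $$x^l(t+1)=\frac{\sum_iw^i_l(t+1)a^i}{\sum_iw^i_l(t+1)}.$$

The centers stay in $K$, and $x^l(t+1)$ minimizes $f_l$.

**Proposition 3.1 (Finite termination).** *Theorem 1(i) holds.*

*Proof.* Lemma 2.1 gives $\sum_t\gamma(t)^2/\overline\alpha(t)<\infty$, so $\liminf\gamma(t)=0$. Choose a subsequence on which $\gamma(t)\to0$ and $x(t)\to c$. For a large $t$ in it, Lemma 2.2 yields

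$$\Psi^*\le H(w(t+1),x(t+1))\le H(w(t+1),c)=\Psi^*.$$

Thus $\delta(\tau)=0$ for all $\tau>t$. By Lemma 2.1, the weights no longer change and $\gamma(\tau)=0$. Hence the centers no longer change either, and each block minimizes $\Psi$ with the other block fixed.

For necessity, let $\alpha_i(t)=\alpha(t)$ with $\sum_t1/\alpha(t)<\infty$. Take $\mathcal A=\{0,\lambda,4\lambda\}$ and $x(0)=(2\lambda,\lambda)$. Initially assign the point $\lambda$ to the second center and the other two points to the first. Since $P_\Delta$ is nonexpansive, $\sup_t\|w(t)-w(0)\|=O(\lambda^2)$ as $\lambda\downarrow0$. For small $\lambda$, therefore, $x(t)/\lambda$ stays close to $(2,1)$, and the point $0$ keeps most of its weight on the farther center. No accumulation point is critical. □

## 4 Clustering: The Euclidean Norm Case

### 4.1 The Algorithm and Convergence of the Centers

In this section $d(u,a)=(\|u-a\|^2+\varepsilon^2)^{1/2}$ with $\varepsilon\ge0$, and $\sup_t\overline\alpha(t)<\infty$. At iteration $t$, let $I_l=\{i:d(x^l(t),a^i)>0\}$ and

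$$L_l=\sum_{i\in I_l}\frac{w^i_l(t+1)}{d(x^l(t),a^i)},\qquad g^l=\sum_{i\in I_l}w^i_l(t+1)\frac{x^l(t)-a^i}{d(x^l(t),a^i)},\qquad \omega_l=\sum_{i\notin I_l}w^i_l(t+1).$$

> **$\varepsilon$-KPALM** ($\varepsilon\ge0$)
>
> (1) Initialization: $z(0)\in\Delta^m\times\mathbb R^{nk}$.
>
> (2) General step: compute $w(t+1)$ by (2.1). If $\|g^l\|\le\omega_l$, set $x^l(t+1)=x^l(t)$. Otherwise set
> $$x^l(t+1)=x^l(t)-\Big(1-\frac{\omega_l}{\|g^l\|}\Big)\frac{g^l}{L_l}.$$

For $\varepsilon>0$ we have $\omega_l=0$, and this is the algorithm of [1]. For $\varepsilon=0$ the center update is one Weiszfeld step in the form of [10]. The next lemma collects standard consequences of majorization; compare [1, 9, 10]. Put $\kappa=(D^2+\varepsilon^2)^{1/2}$.

**Lemma 4.1 (Sufficient decrease in the centers).** *The center update does not increase $f_l$. If cluster $l$ is nonempty, then:*

*(i) $x^l(t+1)\in\operatorname{Conv}\{a^i:w^i_l(t+1)>0\}$;*

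*(ii) $\|x^l(t+1)-x^l(t)\|^2\sum_iw^i_l(t+1)\le4\kappa\delta(t)$;*

*(iii) if $\omega_l=0$, then $g^l=\nabla f_l(x^l(t))$ and $\|g^l\|^2\le2L_l\delta(t)$.*

*Proof.* If $L_l>0$, the point $x^l(t)-g^l/L_l$ is a convex combination of the points in (i). If $\omega_l>0$, then $x^l(t)$ is one of those points. This gives (i), so the centers stay in $K$.

Concavity of the square root gives

$$f_l(x^l(t)+h)\le f_l(x^l(t))+\langle g^l,h\rangle+\tfrac12L_l\|h\|^2+\omega_l\|h\|.$$

Taking $h=x^l(t+1)-x^l(t)$ shows that $f_l$ decreases by at least $\frac12L_l\|h\|^2$. Hence Section 2.2 applies, and $\frac12L_l\|h\|^2\le\delta(t)$. This proves (iii).

If $h\ne0$, then $\omega_l<\|g^l\|\le\sum_{i\in I_l}w^i_l(t+1)\le\kappa L_l$. The mass of the cluster is thus at most $2\kappa L_l$, which proves (ii). □

By Lemma 2.1, $\gamma(t)=O(\sqrt{\delta(t)})$, so $\gamma(t)\to0$. Lemma 4.1(ii) gives little information on a cluster whose mass tends to zero. We control such a center through its distances to the data. Let

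$$E(t)=\sum_{\tau\ge t}\sqrt{\delta(\tau)}.$$

**Proposition 4.1 (Convergence without a mass assumption).** *If $E(0)<\infty$, then $x(t)$ converges to some $x^*$, and $\|x(t)-x^*\|^2=O(E(t))$.*

*Proof.* Write $r_i(t)=r_i(x(t))$. Given $i$ and $t$, choose $j$ with $w^i_j(t+1)\ge1/k$. By Lemma 4.1(ii), center $j$ moves by $O(\sqrt{\delta(t)})$. Before the move, $0\le d(x^j(t),a^i)-r_i(t)\le\gamma(t)$. After it, Lemma 2.1 gives

$$0\le\frac{d(x^j(t+1),a^i)-r_i(t+1)}k\le\langle w^i(t+1),d^i(x(t+1))\rangle-r_i(t+1)\le\delta(t+1)+\gamma(t+1).$$

Hence $|r_i(t+1)-r_i(t)|=O(\sqrt{\delta(t)}+\sqrt{\delta(t+1)})$. Fix an accumulation point $c$ of $x(t)$. Then $r_i(t)=r_i(c)+O(E(t))$.

Suppose that cluster $l$ is nonempty at iteration $t$, and write $x^l(t+1)=\sum_i\lambda_ia^i$ as in Lemma 4.1(i). For every $u\in\mathbb R^n$,

$$\|u-x^l(t+1)\|^2=\sum_i\lambda_i\big[d(u,a^i)^2-d(x^l(t+1),a^i)^2\big]\le\sum_i\lambda_i\big[d(u,a^i)^2-r_i(t+1)^2\big].\tag{4.1}$$

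If $\lambda_i>0$, then $d(x^l(t),a^i)\le r_i(t)+\gamma(t)$. Taking $u=x^l(t)$ therefore gives

$$\|x^l(t+1)-x^l(t)\|^2=O(E(t)).\tag{4.2}$$

Let $\eta>0$ be smaller than all positive numbers of the form $d(c^l,a^i)-r_i(c)$. If $t$ is large and $\|x^l(t)-c^l\|\le\eta$, then $\lambda_i>0$ forces $d(c^l,a^i)=r_i(c)$. In that case, taking $u=c^l$ in (4.1) gives

$$\|x^l(t+1)-c^l\|^2=O(E(t)).\tag{4.3}$$

The center of an empty cluster does not move. So once $x^l(t)$ is within $\eta$ of $c^l$ at a sufficiently late time, it stays within $\eta$ of $c^l$.

If the cluster is eventually always empty, its center is eventually equal to $c^l$. Otherwise, given a large $t$, let $t'\ge t$ be the first iteration at which it is nonempty. Then $x^l(t)=x^l(t')$, and (4.2) and (4.3) give $\|x^l(t)-c^l\|^2=O(E(t'))=O(E(t))$. □

### 4.2 The Smoothed Clustering Problem

**Proposition 4.2 (Linear convergence).** *Theorem 1(ii) holds.*

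*Proof.* For $u,y\in K$, put $X=(y-a^i,\varepsilon)$ and $Y=(u-a^i,\varepsilon)$. By Lagrange's identity,

$$d(u,a^i)-d(y,a^i)-\langle\nabla_yd(y,a^i),u-y\rangle=\frac{\|X\|^2\|Y\|^2-\langle X,Y\rangle^2}{\|X\|(\|X\|\|Y\|+\langle X,Y\rangle)}\ge\frac{\varepsilon^2\|u-y\|^2}{2\kappa^2\|X\|}.$$

Take $y=x^l(t)$ and sum with the weights of a nonempty cluster $l$. This gives

$$f_l(u)\ge f_l(y)+\langle g^l,u-y\rangle+\tfrac12\mu L_l\|u-y\|^2\ge f_l(y)-\frac{\|g^l\|^2}{2\mu L_l}.$$

The update decreases $f_l$ by at least $\|g^l\|^2/(2L_l)$. Therefore

$$f_l(x^l(t+1))-f_l(u)\le(1-\mu)\big(f_l(x^l(t))-f_l(u)\big),\tag{4.4}$$

and this is trivially true for empty clusters too.

For every large $t$ there is $c\in K^k$ with $H(w(t+1),c)=\Psi^*$. Otherwise the exceptional times would contain a subsequence on which $x(t)$ converges, contrary to Lemma 2.2. Summing (4.4) with $u=c^l$ and using (2.2) gives $e(t+1)\le(1-\mu)e(t)$.

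Since $\delta(t)\le e(t)$, the sequence $E(t)$ decays geometrically, and Proposition 4.1 shows that the centers converge R-linearly. We have $\gamma(t)\to0$ and $\|g^l\|^2\le2m\delta(t)/\varepsilon\to0$, so every accumulation point is optimal in each block. The last assertion follows from $\|w^i(t+1)-w^i(t)\|^2\le\delta(t)/\alpha_i(t)$. □

### 4.3 The Clustering Problem Without Smoothing

From now on $\varepsilon=0$ and $N=2^k$. The step size $1/L_l$ can now tend to zero, and the subgradient bound used in [1] is no longer available. The following inequality replaces both that bound and the KL property.

**Proposition 4.3 (Decrease lower bound for the value gap).** *There is $C>0$ such that $e(t)^{2-1/N}\le C\delta(t)$ for all large $t$.*

*Proof.* Suppose not. Then along some subsequence $e(t)>0$ and $\delta(t)/e(t)^{2-1/N}\to0$. We work on this subsequence and omit $t$.

For nonnegative sequences, write $A\lesssim B$ if $A=O(B)$, write $A\ll B$ if $A/B\to0$, and write $A\asymp B$ if $A\lesssim B\lesssim A$. We compare only finitely many sequences. After passing to further subsequences, each comparison satisfies $A\lesssim B$ or $B\ll A$.

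We may also assume the following:

- $x=x(t)\to c$ and $w=w(t+1)\to\bar w$;
- the support $S=\{(i,l):w^i_l>0\}$ is fixed;
- each $y^l:=x^l-c^l$ is either always zero, or always nonzero with a convergent direction.

Put $\rho_i=r_i(c)$ and $\tau_i=r_i(x)-\rho_i$. By Lemma 2.2, $\sum_i\rho_i=\Psi^*$ and $\|c^l-a^i\|=\rho_i$ for $(i,l)\in S$. For these pairs define the convex, 1-Lipschitz functions

$$\varphi_{il}(u)=\|c^l+u-a^i\|-\rho_i.$$

Let $S^+=\{(i,l)\in S:\rho_i>0\}$. For $(i,l)\in S^+$, put $\nu_{il}=(c^l-a^i)/\rho_i$ and $T_{il}=\operatorname{dist}(y^l,\mathbb R\nu_{il})$. As $u\to0$,

$$\varphi_{il}(u)=\langle\nu_{il},u\rangle+\frac{1+o(1)}{2\rho_i}\operatorname{dist}(u,\mathbb R\nu_{il})^2.\tag{4.5}$$

For $(i,l)\in S\setminus S^+$ we have $\varphi_{il}(u)=\|u\|$. In this case put $\nu_{il}=\lim y^l/\|y^l\|$, or any fixed unit vector if $y^l=0$.

Call $(i,l)\in S^+$ *heavy* if $\bar w^i_l>0$. Let $T$ be the largest $T_{il}$ over heavy pairs, with $T=0$ if there are none, and set

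$$\sigma_0=(e+T^2)^{1/2}.$$

Then $0<\sigma_0\to0$ and $\gamma\lesssim\sqrt\delta\le\sigma_0$. The definition of $\gamma$ and (2.2) give

$$\varphi_{il}(y^l)=\tau_i+O(\sigma_0)\ \text{ for }(i,l)\in S,\qquad \sum_i\tau_i=O(\sigma_0).\tag{4.6}$$

We will construct centers near $x$ at which $H(w,\cdot)\le\Psi^*$, and then apply convexity.

**Step 1: the sequences $T_{il}\gg\sigma_0$ form at most $k-1$ classes under $\asymp$.**

We may assume $S^+\neq\emptyset$. Every $i$ with $\rho_i>0$ belongs to a heavy pair $(i,j)$. For such a pair, (4.5) and (4.6) give

$$\|y^j\|=|\tau_i|+O(\sigma_0).\tag{4.7}$$

Call a center *anchored* if it belongs to a heavy pair. Let $j_0$ be an anchored center with the smallest $\|y^j\|$. We may take $j_0$ independent of $t$.

Let $T_{il}\gg\sigma_0$. Suppose first that $T_{il}\lesssim T_{i'l}$ for all $(i',l)\in S^+$. Then $l$ is not anchored, and $T_{il}\asymp\min_{i'}T_{i'l}$.

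Otherwise $T_{i'l}\ll T_{il}$ for some $(i',l)\in S^+$. The lines $\mathbb R\nu_{il}$ and $\mathbb R\nu_{i'l}$ are then distinct. Hence $\|y^l\|\lesssim T_{il}+T_{i'l}$, and so $T_{il}\asymp\|y^l\|$. By (4.5), (4.6) and Pythagoras' theorem,

$$|\tau_{i'}|/\|y^l\|\to1,\qquad\limsup|\tau_i|/\|y^l\|<1.$$

Choose heavy pairs $(i,j)$ and $(i',j')$. By (4.7), $\|y^{j'}\|\asymp T_{il}$, and eventually $\|y^j\|<\|y^{j'}\|$. In particular $j'\ne j_0$.

Thus each class contains either $\min_{i'}T_{i'l}$ for a center $l$ that is not anchored, or $\|y^{j'}\|$ for an anchored center $j'\ne j_0$. There are at most $k-1$ such sequences.

**Step 2: a gap between scales.**

Let $\sigma_p=\sigma_0^{2^{-p}}$. By Step 1, there is $p\in\{0,\dots,k-1\}$ such that no $T_{il}$ satisfies $\sigma_p\ll T_{il}\lesssim\sigma_{p+1}$. With $\sigma=\sigma_p$ we obtain

$$\sigma_0\le\sigma\le\sigma_0^{2/N},\qquad\text{and}\qquad T_{il}\lesssim\sigma\ \text{ or }\ T_{il}^2\gg\sigma\quad\text{for each }(i,l)\in S^+.\tag{4.8}$$

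Call a center $l$ *pinned* if $\|y^l\|\lesssim\sigma$. Call a pair $(i,l)\in S$ *flat* if $\|y^l-\tau_i\nu_{il}\|\lesssim\sigma$. We record three facts.

(a) Every pair in $S$ with a pinned center is flat, by (4.6).

(b) A pair in $S^+$ with $T_{il}\lesssim\sigma$ is flat, by (4.5) and (4.6). Hence heavy pairs are flat, and non-flat pairs in $S^+$ satisfy $T_{il}^2\gg\sigma$.

(c) If $(i,l)\in S\setminus S^+$ is not flat, then $l$ is not pinned and belongs to no flat pair.

To prove (c), note that $\|y^l\|\gg\sigma$ by (a). Suppose that $(i',l)$ is flat. Since $y^l/\|y^l\|\to\nu_{il}$, we eventually have $\tau_{i'}\nu_{i'l}=|\tau_{i'}|\nu_{il}$. Also $|\tau_{i'}|=\|y^l\|+O(\sigma)=\tau_i+O(\sigma)$. So $(i,l)$ is flat, a contradiction.

**Step 3: a comparison point.**

Let $V$ be the subspace of all $(\hat y,\hat\tau)\in\mathbb R^{nk}\times\mathbb R^m$ such that

$$\sum_i\hat\tau_i=0,\qquad \hat y^l=0\ \text{ for pinned }l,\qquad \hat y^l=\hat\tau_i\nu_{il}\ \text{ for flat }(i,l).$$

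These equations do not depend on $t$, and $(y,\tau)$ satisfies them up to $O(\sigma)$. Its projection $(y',\tau')$ onto $V$ is therefore within $O(\sigma)$ of $(y,\tau)$. In particular,

$$\varphi_{il}(y'^l)\le\tau_i'+O(\sigma)\quad\text{for }(i,l)\in S.\tag{4.9}$$

We claim that some $(y^\circ,\tau^\circ)\in V$ satisfies $\varphi_{il}(y^{\circ l})<\tau^\circ_i$ for all non-flat pairs. Start from $(y'/2,\tau'/2)$. For a non-flat pair in $S^+$, fact (b), (4.5) and (4.9) give

$$\tau_i'/2-\varphi_{il}(y'^l/2)\ge\frac{1+o(1)}{8\rho_i}T_{il}^2-O(\sigma)\gg\sigma.$$

For each center occurring in (c), move $y'^l/2$ a distance $M\sigma$ toward the origin, where $M$ is a large constant. This is possible because $\|y'^l\|\gg\sigma$, and by (c) the point stays in $V$. By (4.9), the inequalities for the non-flat pairs outside $S^+$ become strict. Those in $S^+$ remain strict for large $t$. One sufficiently large $t$ thus provides $(y^\circ,\tau^\circ)$, which we now keep **fixed**.

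We use this point as in Robinson's error bound [15]. For a constant $M'$, put

$$(\bar y,\bar\tau)=(1-M'\sigma)(y',\tau')+M'\sigma(y^\circ,\tau^\circ)\in V.$$

This point is within $O(\sigma)$ of $(y,\tau)$. If $M'$ is large enough, convexity and (4.9) give $\varphi_{il}(\bar y^l)\le\bar\tau_i$ for all non-flat pairs and all large $t$.

For a flat pair, $\varphi_{il}(\bar y^l)=|\rho_i+\bar\tau_i|-\rho_i$. This equals $\bar\tau_i$ for large $t$, which is clear if $\rho_i>0$. If $\rho_i=0$, then either $l$ is pinned and $\bar\tau_i=0$, or $\bar\tau_i=\|y^l\|+O(\sigma)>0$. Consequently

$$H(w,c+\bar y)\le\sum_i(\rho_i+\bar\tau_i)=\Psi^*.\tag{4.10}$$

Since $\bar y^l=0$ for pinned centers, we also have

$$\|\bar y^l-y^l\|\lesssim\min\{\sigma,\|y^l\|\}\le\sqrt{\sigma\|y^l\|}\quad\text{for all }l.\tag{4.11}$$

**Step 4: conclusion.**

We compare $H(w,c+\bar y)$ with $H(w,x)$. Empty clusters and centers with $y^l=0$ contribute neither to the difference nor to $T$. For any other center, $x^l$ is eventually not a data point, and $L_l\lesssim1/\|y^l\|$. Lemma 4.1(iii) and (4.11) give

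$$|\langle g^l,\bar y^l-y^l\rangle|\lesssim\sqrt{\delta\sigma}.$$

For a pair in $S$ with such a center, put $X=x^l-a^i$ and $\bar X=c^l+\bar y^l-a^i$. The remainder after linearizing the norm at $X$ is $\|\bar X\|-\langle X,\bar X\rangle/\|X\|\ge0$.

For a heavy pair, $\bar X=(\rho_i+\bar\tau_i)\nu_{il}$ by (b). The sine of the angle between $X$ and $\bar X$ is then $T_{il}/\|X\|$, so the remainder is at least $\|\bar X\|T_{il}^2/(2\|X\|^2)\gtrsim T_{il}^2$. The weights of heavy pairs are bounded away from zero. Hence there are $C_1,C_2>0$ with

$$H(w,c+\bar y)\ge H(w,x)-C_1\sqrt{\delta\sigma}+C_2T^2.$$

Combining this with (2.2), (4.10) and $\delta\le\sigma$ gives

$$\sigma_0^2=e+T^2\lesssim\delta+\sqrt{\delta\sigma}\lesssim\sqrt{\delta\sigma}\le\sqrt\delta\,\sigma_0^{1/N}.$$

Therefore $e^{2-1/N}\le\sigma_0^{4-2/N}\lesssim\delta$, contrary to the choice of the subsequence. □

**Proposition 4.4 (Convergence without smoothing).** *Theorem 1(iii) holds.*

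*Proof.* If $e(t)$ vanishes eventually, so does $E(t)$, and the rates follow from Proposition 4.1. Otherwise put $\beta=1-1/N$. For large $t$, convexity of $s\mapsto s^{-\beta}$ and Proposition 4.3 give

$$e(t+1)^{-\beta}-e(t)^{-\beta}\ge\beta\,\delta(t)e(t)^{-1-\beta}\ge\beta/C.$$

Hence $e(t)=O(t^{-N/(N-1)})$. By concavity of $s\mapsto s^{1/(2N)}$,

$$\sqrt{\delta(t)}\le\sqrt C\,\delta(t)e(t)^{-1+1/(2N)}\le2N\sqrt C\big(e(t)^{1/(2N)}-e(t+1)^{1/(2N)}\big).$$

Thus $E(t)=O(t^{-1/(2(N-1))})$. Proposition 4.1 gives convergence of the centers at the stated rate.

Now let $\inf\alpha_i(t)>0$. By Lemma 2.1, $w(t)$ has finite length, so it converges to some $w^*$. Since $\gamma(t)\to0$, the point $w^*$ minimizes $\Psi(\cdot,x^*)$.

For the centers we adapt Kuhn's observation [16] that non-optimal data points repel Weiszfeld's iteration. Fix $l$, and put

$$b=x^{*l},\qquad g^*=\sum_{a^i\ne b}w^{*i}_l\frac{b-a^i}{\|b-a^i\|},\qquad\omega^*=\sum_{a^i=b}w^{*i}_l.$$

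The point $b$ minimizes $\sum_iw^{*i}_l\|\cdot-a^i\|$ exactly when $\|g^*\|\le\omega^*$. Suppose that $\|g^*\|>\omega^*$.

If $x^l(t)=b$ infinitely often, the step lengths $(\|g^l\|-\omega_l)/L_l$ at those times have a positive limit, which is impossible. So eventually $x^l(t)$ differs from $b$ and from all data points. The update formula then gives

$$L_l\,(x^l(t+1)-b)\to-g^*,\qquad L_l\|x^l(t)-b\|\to\omega^*.$$

Hence $\|x^l(t+1)-b\|/\|x^l(t)-b\|\to\|g^*\|/\omega^*\in(1,\infty]$. This contradicts $x^l(t)\to b$. So $x^*$ minimizes $\Psi(w^*,\cdot)$, and the limit is critical. □

## 5 A Matching Lower Bound

We arrange the clusters along a staircase. On the slow trajectory, the displacement of each center along its own cluster is of the order of the square of the preceding one.

Let $b_j=(1,0)$ for odd $j$ and $b_j=(0,1)$ for even $j$. Put $c_1=0$ and $c_j=c_{j-1}+2b_j$ for $2\le j\le k$. The $2k+2$ data points are

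$$p_1=c_1,\qquad p_j=c_j-b_j\ \ (2\le j\le k),\qquad q_j=c_j+b_j\ \ (1\le j\le k),\qquad c_k\pm b_{k+1}.$$

The nearest centers of $p_{j+1}$ are exactly $c_j$ and $c_{j+1}$. Every other data point has a unique nearest center, namely the one in its definition.

**Proposition 5.1 (A slow trajectory).** *Theorem 1(iv) holds for this dataset.*

*Proof.* **Step 1: local coordinates.** Give $p_{j+1}$ weight $u_j$ on center $j$ and weight $1-u_j$ on center $j+1$. Assign every other point entirely to its nearest center. Write

$$x^j=c_j+s_jb_j+h_jb_{j+1},\qquad s=s_1>0,\qquad h_1=s\theta.$$

The distances from $x^j$ to $p_j$ (for $j\ge2$), to $q_j$, and to $p_{j+1}$ (for $j<k$) are

$$P_j=\sqrt{(1+s_j)^2+h_j^2},\qquad Q_j=\sqrt{(1-s_j)^2+h_j^2},\qquad R_j=\sqrt{s_j^2+(1-h_j)^2}.$$

Put $\eta=1/(2\alpha)$. For $x$ near $c$, step (2.1) preserves the form of the weights and reads

$$u_j^+=u_j+\eta(P_{j+1}-R_j),\tag{5.1}$$

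provided these numbers lie in $[0,1]$. We use (5.1) and check this condition at the end. The update of the first center is

$$\theta^+=\frac{u_1^+Q_1}{R_1},\qquad s^+=s\Lambda,\qquad \Lambda=\frac{\sqrt{1+\theta^2}}{Q_1+s\sqrt{1+\theta^2}\,(1+\theta^+)}.\tag{5.2}$$

The other centers stay away from the data. Let $Y=(u_1,\dots,u_{k-1},\theta,s_2,\dots,s_k,h_2,\dots,h_k)$. One iteration is then a map

$$(s,Y)\mapsto(s\Lambda(s,Y),\Phi(s,Y)),$$

where $\Lambda$ and $\Phi$ are analytic near the origin and $\Phi(0,0)=0$.

**Step 2: linearization.** Since $h_1=s\theta$ is of second order, the linear part of $\Phi$ is

$$u_1^+=u_1+\eta s_2,\qquad\theta^+=u_1^+,\qquad s_k^+=\tfrac12s_k+\tfrac14u_{k-1}^+,\qquad h_k^+=\tfrac12h_k,$$

$$u_j^+=u_j+\eta(h_j+s_{j+1}),\qquad h_j^+=\tfrac12u_j^+,\qquad s_j^+=s_j+\tfrac12u_{j-1}^+\qquad(1<j<k).$$

Thus $\partial_s\Phi(0,0)=0$. The matrix $A=\partial_Y\Phi(0,0)$ splits into the block $h_k$, the block $(u_1,\theta,s_2)$, and the blocks $(u_j,h_j,s_{j+1})$ for $1<j<k$.

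Each three-dimensional block maps into the plane $\theta=u_1$ or $h_j=u_j/2$, so it has the eigenvalue $0$. On that plane it acts by

$$u_j^+=(1+\beta)u_j+\eta s_{j+1},\qquad s_{j+1}^+=\lambda\big(s_{j+1}+\tfrac12u_j^+\big),\qquad\beta\in\{0,\eta/2\},\quad\lambda\in\{1,\tfrac12\}.$$

The characteristic polynomial $\chi$ of this planar map satisfies

$$\chi(0)=\lambda(1+\beta)>0,\qquad\chi(1)=-\beta(1-\lambda)-\lambda\eta/2<0.$$

It has one root in $(0,1)$ and one in $(1,\infty)$. Hence $A$ has no eigenvalue on the unit circle.

**Step 3: a curve of almost fixed points.** By the implicit function theorem, there is a locally unique analytic curve $\Gamma(s)=O(s^2)$ with $\Phi(s,\Gamma(s))=\Gamma(s)$. We compute its leading orders as $s\downarrow0$.

On this curve $g^j=0$ for $j\ge2$. For $1<j<k$ this reads

$$h_j\Big(\frac{1-u_{j-1}}{P_j}+\frac1{Q_j}\Big)=\frac{u_j(1-h_j)}{R_j},\qquad(1-u_{j-1})\frac{1+s_j}{P_j}-\frac{1-s_j}{Q_j}+\frac{u_js_j}{R_j}=0.$$

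Since $(1+s_j)/P_j-(1-s_j)/Q_j=O(|s_j|h_j^2)$, we get

$$h_j=(\tfrac12+o(1))u_j,\qquad u_{j-1}=(1+o(1))u_js_j\qquad(1<j<k).\tag{5.3}$$

The symmetry $h_k\mapsto-h_k$ and the uniqueness of $\Gamma$ give $h_k=0$. Then $g^k=0$ gives $u_{k-1}=2s_k/\sqrt{1+s_k^2}$. By (5.2), $\theta=(1+o(1))u_1$, so $h_1=o(u_1)$. Finally, $R_j=P_{j+1}$ means

$$s_j^2=(2-h_j)h_j+(2+s_{j+1})s_{j+1}+h_{j+1}^2\qquad(1\le j<k).\tag{5.4}$$

For $j=k-1$, this yields $s_{k-1}^2=(4+o(1))s_k$ if $k\ge3$, and $s_1^2=(2+o(1))s_2$ if $k=2$. In both cases $u_{k-1}=O(s_{k-1}^2)$.

Now let $j<k-1$ and suppose that $u_{j+1}=O(s_{j+1}^2)$. By (5.3), $u_j$, $h_j$ and $h_{j+1}^2$ are all $o(s_{j+1})$. So (5.4) gives $s_j^2=(2+o(1))s_{j+1}$, and $u_j=O(s_j^2)$.

By downward induction, every ratio $s_{j+1}/s_j^2$ has a positive finite limit. Using (5.3) once more, we find that all $s_j$ and $u_j$ are positive, with

$$s_j\asymp s^{2^{j-1}},\qquad u_j\asymp s^{N-2^j}.\tag{5.5}$$

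By analyticity, $\theta=C_0s^{N-2}+O(s^{N-1})$ for some $C_0>0$. Since $N\ge4$, formula (5.2) gives

$$\Lambda(s,\Gamma(s))=1-s\theta+O(\theta^2)=1-C_0s^{N-1}+O(s^N).$$

**Step 4: an orbit near the curve.** Write $Y=\Gamma(s)+s^N\xi$. We have $\Gamma'(s)=O(s)$ and $\partial_Y\Phi(s,\Gamma(s))=A+O(s)$. Uniformly for $\|\xi\|\le1$ and small $s>0$, the iteration therefore becomes

$$s^+=s-C_0s^N+O(s^{N+1}),\qquad\xi^+=A\xi+\psi(s,\xi),\qquad\|\psi(s,\xi)\|=O(s),\tag{5.6}$$

with continuous right-hand sides.

We use the classical Lyapunov–Perron construction. Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $A$ for the eigenvalues inside and outside the unit circle. Let $A_\pm$ be the corresponding restrictions of $A$. Let $\mathcal B$ be the set of sequences $(\xi(t))_{t\ge0}$ in the closed unit ball. It is convex and compact in the product topology.

Fix a small $s(0)>0$. Given $\xi\in\mathcal B$, the first equation of (5.6) defines a positive decreasing sequence $s(t)$. Put $\psi_t=\psi(s(t),\xi(t))$ and

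$$\tilde\xi(t)=\sum_{\tau<t}A_-^{\,t-1-\tau}\Pi_-\psi_\tau-\sum_{\tau\ge t}A_+^{\,t-1-\tau}\Pi_+\psi_\tau.$$

Then $\tilde\xi(t+1)=A\tilde\xi(t)+\psi_t$. Both sums are dominated by geometric series. So $\xi\mapsto\tilde\xi$ is continuous and $\sup_t\|\tilde\xi(t)\|=O(s(0))$. For small $s(0)$ it maps $\mathcal B$ into itself.

By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Here a fixed point is an orbit of (5.6) with $\|\xi(t)\|\le1$ for all $t$.

On this orbit each $u_j$ differs from its value on $\Gamma$ by at most $s^N$. By (5.5), $u_j(t)\in(0,1)$ for all $t$ when $s(0)$ is small. So (5.1) is valid, and the orbit is a run of the algorithm.

**Step 5: the rate.** By (5.6), $s(t)\to0$ and $s(t+1)^{1-N}-s(t)^{1-N}\to(N-1)C_0$. Hence $x(t)\to c$ and

$$\|x(t)-c\|\asymp s(t)\asymp t^{-1/(N-1)}.$$

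The point $p_1$ has weight one on the first center, so $L_1\gtrsim1/s(t)$. Lemma 4.1(iii) gives

$$\delta(t)\ge\tfrac12L_1\|x^1(t+1)-x^1(t)\|^2\gtrsim s(t)^{2N-1}.$$

Summing the tail yields $e(t)\gtrsim t^{-N/(N-1)}$. The reverse bound is Proposition 4.4. □

This run has constant parameters and cluster masses at least one. The exponent $2^k/(2^k-1)$ therefore cannot be improved even under the parameter and mass assumptions of [1].

## References

[1] The source thesis on the KPALM and $\varepsilon$-KPALM clustering algorithms, Sections 3–4 and Assumption 1.

[2] Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. **146**, 459–494 (2014)

[3] Sabach, S., Teboulle, M., Voldman, S.: A smoothing alternating minimization-based algorithm for clustering with sum-min of Euclidean norms. Pure Appl. Funct. Anal. **3** (2018)

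[4] Van Dessel, G., Glineur, F.: Global and local approaches for the minimization of a sum of pointwise minima of convex functions. arXiv:2501.19372

[5] Long, V.S.T., Nam, N.M.: Generalized multi-source Weber problems with product constraint sets: theory and algorithms. arXiv:2612.45787

[6] Felzenszwalb, P., Lee, H.: Projected subgradient ascent for convex maximization. arXiv:2511.00741

[7] Selim, S.Z., Ismail, M.A.: K-means-type algorithms: a generalized convergence theorem and characterization of local optimality. IEEE Trans. Pattern Anal. Mach. Intell. **6**, 81–87 (1984)

[8] Katz, I.N.: Local convergence in Fermat's problem. Math. Program. **6**, 89–104 (1974)

[9] Beck, A., Sabach, S.: Weiszfeld's method: old and new results. J. Optim. Theory Appl. **164**, 1–40 (2015)

[10] Vardi, Y., Zhang, C.-H.: A modified Weiszfeld algorithm for the Fermat–Weber location problem. Math. Program. **90**, 559–566 (2001)

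[11] Burke, J.V., Moré, J.J.: Exposing constraints. SIAM J. Optim. **4**, 573–595 (1994)

[12] Li, G., Pong, T.K.: Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. **18**, 1199–1232 (2018)

[13] Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)

[14] Lourenço, B.F.: Amenable cones: error bounds without constraint qualifications. Math. Program. **186**, 1–48 (2021)

[15] Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM J. Control **13**, 271–273 (1975)

[16] Kuhn, H.W.: A note on Fermat's problem. Math. Program. **4**, 98–107 (1973)
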